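\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\ELKvr}{\ensuremath{\mathbf{ELKv}^r}}
\newcommand{\MLKvr}{\ensuremath{\mathbf{MLKv}^r}}
\newcommand{\MLKvb}{\ensuremath{\mathbf{MLKv}^b}}
\newcommand{\Sr}{\ensuremath{\mathbb{SMLKV}^r}}
\newcommand{\Sbin}{\ensuremath{\mathbb{SMLKV}^b}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Dia}{\Diamond}
\newcommand{\To}{\hookrightarrow}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\ax}[1]{\texttt{#1}}

\title{A short completeness proof for ``knowing value'' logic}
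\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional ``knowing value'' logic of Wang and Fan is interpreted on Kripke models that assign values to constants. Gu and Wang showed that a ternary relation can replace the values: over arbitrary models, the two semantics have the same consequence relation, and the system \Sr\ is sound and strongly complete for it. We give a short, self-contained proof of this theorem. The failure of a $\Kv$ formula requires two witnesses. We observe that the first can be chosen arbitrarily, after which one application of Lindenbaum's lemma yields the second. A single canonical model then proves completeness for both semantics and their equivalence, with no unravelling. We also recover Gu and Wang's reduction and completeness theorems for the binary modality. Changing one equation in the canonical model gives Wang and Fan's completeness theorem for multi-agent S5 models.
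\end{abstract}

\section{Introduction}

An agent may know that a safe has a code without knowing what the code is. Plaza \cite{Plaza} added an operator for this second kind of knowledge to epistemic logic, and it is now one of a family of ``knowing-wh'' modalities (see the survey \cite{BKT}). Wang and Fan \cite{WF13} introduced its conditional version. Given countably infinite sets $\mathbf P$, $\I$, $\C$ of proposition letters, agents and constants, their language \ELKvr\ is
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi\mid\Kv_i(\phi,c).
\]
The formula $\Kv_i(\phi,c)$ holds when $c$ takes at most one value on the $i$-accessible $\phi$-worlds. The logic was axiomatized over single-agent S5 models in \cite{WF13} and over multi-agent S5 models in \cite{WF14}.

Gu and Wang \cite{GW} read $\neg\Kv_i(\phi,c)$ as a diamond $\Dia_i^c\phi$ for a ternary relation, which lets them dispense with values. Write $\vdash$ for derivability in their system \Sr, $\Vdash$ for consequence over their ternary models, and $\vDash$ for consequence over models with values. No conditions are imposed on the accessibility relations. Their main result \cite[Sections 2 and 3]{GW} is that, for every set of formulas $\Sigma\cup\{\phi\}$,
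\[
\Sigma\vdash\phi\iff\Sigma\Vdash\phi\iff\Sigma\vDash\phi.
\]

Earlier proofs of this and related results spend their effort on two tasks.
\begin{enumerate}
\item \emph{Finding two witnesses for $\neg\Kv_i(\phi,c)$.} Adapting \cite{WF14}, Gu and Wang grow two sets in parallel along an enumeration of formulas. They prove that both stay consistent by means of an $n$-ary form of the disjunction axiom. Ding \cite{Ding} gives a direct completeness proof over arbitrary models with values, simplifying \cite{WF14}. His existence lemma has three cases, the last with an inner induction. Recent work on an arithmetical extension \cite[Lemma 4.6]{HW} refers back to the argument of \cite{WF14} for this step.
\item \emph{Assigning values.} Gu and Wang verify the frame conditions for a canonical ternary model. A separate argument then splits a ternary model, unravels it and supplies values, with an induction on formulas for each stage. Ding, following \cite{WF14}, equips each canonical state with a table of conditional values subject to coherence conditions. In \cite{HW} a tree-like frame is built level by level.
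\end{enumerate}
The first task becomes easy if the witnesses are chosen one after the other.

\paragraph{Observation} \emph{Suppose $\neg\Kv_i(\phi,c)$ belongs to a maximal consistent set $x$, and let $y$ be any $i$-successor of $x$ containing $\phi$. The formulas $\psi\in y$ with $\Kv_i(\psi,c)\in x$ are closed under disjunction. As a result, some $i$-successor of $x$ contains $\phi$ and none of them.}

\medskip
The same closure property gives an equivalence relation on the successors of $x$, whose classes serve as values for the second task. This paper contributes the following.
\begin{itemize}
\item A proof of the full equivalence above from Lindenbaum's lemma and elementary modal reasoning. It uses one canonical model and one truth lemma, and needs no parallel construction, tables of conditional values or trees.
\item A shorter formula defining the binary diamond of \cite{GW} from the unary one. Completeness of the normal system for the binary diamond follows from it.
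\item A short proof of the multi-agent S5 theorem of \cite{WF14}, together with its ternary counterpart.
\end{itemize}

Several ingredients are borrowed. Taking two copies of each maximal consistent set and using equivalence classes as values go back to \cite{WF13}. On distinct points, our equivalence relation is the complement of the canonical relation of \cite{GW}. Storing an assignment of values in each canonical state comes from \cite{WF14,Ding}. The statement of the existence lemma is also known \cite{WF14,GW}. The simplification lies in its proof and in how the model is assembled.

Section~\ref{sec:sem} fixes the definitions and checks the two easy implications. Section~\ref{sec:comp} proves the main theorem. Sections~\ref{sec:bin} and~\ref{sec:s5} treat the binary diamond and S5 models, and Section~\ref{sec:disc} concludes.

\section{Two semantics for $\Kv_i$}\label{sec:sem}

As in \cite{GW}, we work in the language \MLKvr:
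\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Box_i\phi\mid\Box_i^c\phi .
\]
We write $\Dia_i$ for $\neg\Box_i\neg$ and $\Dia_i^c$ for $\neg\Box_i^c\neg$. The translation $T$ from \ELKvr\ replaces $K_i$ by $\Box_i$ and $\Kv_i(\phi,c)$ by $\Box_i^c\neg\phi$ throughout. Accordingly, within \MLKvr\ we use $\Kv_i(\phi,c)$ as an abbreviation for $\Box_i^c\neg\phi$.

\begin{definition}
Let $\langle S,\{\to_i:i\in\I\},V\rangle$ be a Kripke model. A \emph{first-order (FO) model} adds to it a nonempty set $D$ and a map $V_\C:\C\times S\to D$. A \emph{ternary model} adds instead relations $R_i^c\subseteq S^3$, for $i\in\I$ and $c\in\C$, such that whenever $sR_i^ctu$:
\begin{itemize}
\item \emph{SYM}: $sR_i^cut$;
\item \emph{INCL}: $s\to_it$ and $s\to_iu$;
\item \emph{ATEUC}: if $s\to_iv$, then $sR_i^ctv$ or $sR_i^cuv$.
\end{itemize}
\end{definition}

Truth is written $\vDash$ in FO models and $\Vdash$ in ternary models. Letters, Boolean connectives and $\Box_i$ have their usual clauses, and
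\[
\begin{array}{|lcl|}
\hline
s\vDash\Box_i^c\phi&\iff&V_\C(c,t)=V_\C(c,u)\text{ for all $i$-successors $t,u$ of $s$ that falsify }\phi\\
s\Vdash\Box_i^c\phi&\iff&t\Vdash\phi\text{ or }u\Vdash\phi\text{ for all $t,u$ with }sR_i^ctu\\
\hline
\end{array}
\]
The first clause gives $\Kv_i(\phi,c)$ its original meaning, so $T$ preserves truth in FO models. Consequence is local: $\Sigma\vDash\phi$ means that $\phi$ holds at every state of an FO model at which all of $\Sigma$ holds, and similarly for $\Vdash$.

The system \Sr\ has all propositional tautologies and the following axioms:
\[
\begin{array}{ll}
\ax{DISTK}&\Box_i(p\to q)\to(\Box_ip\to\Box_iq)\\
\ax{DISTKv}^r&\Box_i(p\to q)\to(\Box_i^cp\to\Box_i^cq)\\
\ax{Kv}^r\lor&\Dia_i(p\land q)\land\Dia_i^c(p\lor q)\to\Dia_i^cp\lor\Dia_i^cq
\end{array}
\]
Its rules are modus ponens, uniform substitution, replacement of provable equivalents (\ax{RE}), and necessitation for $\Box_i$ and $\Box_i^c$. We write $\Sigma\vdash\phi$ if $\bigwedge\Sigma'\to\phi$ is a theorem for some finite $\Sigma'\subseteq\Sigma$. The system proves the three original principles for $\Kv_i$:
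\begin{gather}
\Kv_i(\bot,c),\tag{A1}\label{A1}\\
\Box_i(\phi\to\psi)\land\Kv_i(\psi,c)\to\Kv_i(\phi,c),\tag{A2}\label{A2}\\
\Dia_i(\phi\land\psi)\land\Kv_i(\phi,c)\land\Kv_i(\psi,c)\to\Kv_i(\phi\lor\psi,c).\tag{A3}\label{A3}
\end{gather}
Indeed, \eqref{A1} is necessitation applied to $\neg\bot$, \eqref{A2} comes from $\ax{DISTKv}^r$ applied to $\neg\psi\to\neg\phi$, and \eqref{A3} is a propositional rearrangement of $\ax{Kv}^r\lor$.

\begin{proposition}\label{prop:easy}
If $\Sigma\vdash\phi$ then $\Sigma\Vdash\phi$, and if $\Sigma\Vdash\phi$ then $\Sigma\vDash\phi$.
\end{proposition}

\begin{proof}
On ternary models the rules preserve validity, \ax{DISTK} is valid as usual, and $\ax{DISTKv}^r$ is valid by INCL. For $\ax{Kv}^r\lor$, let $sR_i^ctu$ and $s\to_iv$, where $t,u$ satisfy $p\lor q$ and $v$ satisfies $p\land q$. By ATEUC, $sR_i^ctv$ or $sR_i^cuv$. Either pair consists of two $p$-states or of two $q$-states. This proves the first implication.

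Given an FO model, let $sR_i^ctu$ mean that $t,u$ are $i$-successors of $s$ with $V_\C(c,t)\neq V_\C(c,u)$. SYM and INCL are immediate, and ATEUC holds because no value equals two different values. For this relation the two clauses for $\Box_i^c$ coincide. This proves the second implication.
\end{proof}

\section{Completeness of \Sr}\label{sec:comp}

It remains to satisfy each consistent set in an FO model. Let $X$ be the set of pairs $(\Gamma,b)$, where $\Gamma$ is maximal consistent and $b\in\{0,1\}$. For $x=(\Gamma,b)$ we write $\phi\in x$ to mean $\phi\in\Gamma$. Call $y$ an \emph{$i$-successor} of $x$, written $x\To_iy$, if $\chi\in y$ whenever $\Box_i\chi\in x$. Neither notion depends on the bits.

We use the ordinary existence lemma for $\Box_i$ (cf.\ \cite[Chapter 4]{BRV}) in the following form, where $\bigvee\emptyset=\bot$.

\begin{fact}\label{fact}
Let $x\in X$, and let $\Delta$ be a set of formulas such that $\Box_i(\phi\to\bigvee\Delta')\notin x$ for every finite $\Delta'\subseteq\Delta$. Then some $i$-successor of $x$ contains $\phi$ and no member of $\Delta$.
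\end{fact}

\begin{proof}
By Lindenbaum's lemma it suffices that $\{\chi:\Box_i\chi\in x\}\cup\{\phi\}\cup\{\neg\delta:\delta\in\Delta\}$ be consistent. If it is not, then $\vdash\chi_1\land\dots\land\chi_n\to(\phi\to\bigvee\Delta')$ for some $\Box_i\chi_1,\dots,\Box_i\chi_n\in x$ and some finite $\Delta'\subseteq\Delta$. Necessitation and \ax{DISTK} put $\Box_i(\phi\to\bigvee\Delta')$ in $x$, a contradiction.
\end{proof}

Fix $x$, $i$ and $c$. For $i$-successors $y,z$ of $x$, define
\[
J(y)=\{\psi\in y:\Kv_i(\psi,c)\in x\},\qquad
y\approx z\iff y=z\ \text{ or }\ J(y)\cap J(z)\neq\emptyset .
\]

\begin{proposition}\label{prop:eq}
Each $J(y)$ is closed under binary disjunction, and $\approx$ is an equivalence relation on the $i$-successors of $x$.
\end{proposition}

\begin{proof}
If $\psi,\chi\in J(y)$, then $\Dia_i(\psi\land\chi)\in x$ because $x\To_iy$. So $\psi\lor\chi\in J(y)$ by \eqref{A3}.

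Clearly $\approx$ is reflexive and symmetric. For transitivity, it suffices to consider $\psi\in J(y)\cap J(z)$ and $\chi\in J(z)\cap J(w)$. Then $\psi\lor\chi\in J(z)$. This formula also belongs to $y$ and to $w$, so it lies in $J(y)\cap J(w)$.
\end{proof}

\begin{lemma}[Existence Lemma]\label{lem:ex}
$\Kv_i(\phi,c)\in x$ iff $y\approx z$ for all $i$-successors $y,z$ of $x$ that contain $\phi$.
\end{lemma}

\begin{proof}
If $\Kv_i(\phi,c)\in x$, then $\phi\in J(y)\cap J(z)$ for all such $y,z$.

Suppose $\Kv_i(\phi,c)\notin x$. By \eqref{A2},
\begin{equation}\label{eq:star}
\Box_i(\phi\to\psi)\notin x\quad\text{whenever}\quad\Kv_i(\psi,c)\in x.
\end{equation}
By \eqref{A1} this applies to $\psi=\bot$. So Fact~\ref{fact} with $\Delta=\emptyset$ gives an $i$-successor $y$ containing $\phi$. Every finite disjunction of members of $J(y)$ is $\bot$ or lies in $J(y)$, so \eqref{eq:star} applies to it too. Fact~\ref{fact} with $\Delta=J(y)$ therefore gives an $i$-successor $z$ containing $\phi$ and no member of $J(y)$. Choose the bit of $z$ to differ from that of $y$. Then $y\not\approx z$.
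\end{proof}

We now let $x,i,c$ vary, and write $[y]_{x,i,c}$ for the $\approx$-class of an $i$-successor $y$ of $x$.

\begin{definition}\label{def:can}
The canonical FO model has domain $D=\mathcal P(X)$. Its states are all pairs $(x,f)$ with $x\in X$ and $f:\C\to D$. At $(x,f)$, the letter $p$ is true iff $p\in x$, and $c$ has the value $f(c)$. Finally,
\begin{equation}\label{eq:arrow}
(x,f)\to_i(y,g)\iff x\To_iy\ \text{ and }\ g(c)=[y]_{x,i,c}\text{ for all }c\in\C .
\end{equation}
\end{definition}

For every state $(x,f)$ and agent $i$, two properties can be read off from \eqref{eq:arrow}.
\begin{itemize}
\item[(P1)] The first coordinates of the $i$-successors of $(x,f)$ are exactly the $i$-successors of $x$.
\item[(P2)] Two $i$-successors $(y,g)$ and $(z,h)$ of $(x,f)$ give $c$ the same value iff $[y]_{x,i,c}=[z]_{x,i,c}$.
\end{itemize}

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every state $(x,f)$ and formula $\phi$, we have $(x,f)\vDash\phi$ iff $\phi\in x$.
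\end{lemma}

\begin{proof}
We use induction on $\phi$. The atomic and Boolean cases are immediate.

By Fact~\ref{fact}, applied to $\neg\psi$ and $\Delta=\emptyset$, we have $\Box_i\psi\in x$ iff every $i$-successor of $x$ contains $\psi$. By (P1) and the induction hypothesis, this says that $(x,f)\vDash\Box_i\psi$.

By \ax{RE}, $\Box_i^c\psi\in x$ iff $\Kv_i(\neg\psi,c)\in x$. By Lemma~\ref{lem:ex}, this holds iff all $i$-successors $y$ of $x$ with $\psi\notin y$ have the same class $[y]_{x,i,c}$. By (P1), (P2) and the induction hypothesis, this says that $(x,f)\vDash\Box_i^c\psi$.
\end{proof}

\begin{theorem}[Gu and Wang]\label{thm:main}
For every set $\Sigma\cup\{\phi\}$ of \MLKvr\ formulas,
\[
\Sigma\vdash\phi\iff\Sigma\Vdash\phi\iff\Sigma\vDash\phi .
\]
\end{theorem}

\begin{proof}
If $\Sigma\nvdash\phi$, then some $x\in X$ contains $\Sigma\cup\{\neg\phi\}$. By Lemma~\ref{lem:truth} this set holds at $(x,f)$ for any $f$, so $\Sigma\nvDash\phi$. Proposition~\ref{prop:easy} closes the cycle.
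\end{proof}

\begin{corollary}\label{cor}
For every set $\Sigma\cup\{\phi\}$ of \ELKvr\ formulas, $\Sigma\vDash\phi$ iff $T(\Sigma)\Vdash T(\phi)$. Moreover, each pointed ternary model satisfies the same \MLKvr\ formulas as some pointed FO model.
\end{corollary}

\begin{proof}
The first claim follows because $T$ preserves truth in FO models. For the second, the formulas true at the given point form a maximal consistent set by soundness, and Lemma~\ref{lem:truth} applies.
\end{proof}

\section{The language with a binary modality}\label{sec:bin}

The language \MLKvb\ of \cite{GW} replaces $\Box_i^c\phi$ by a binary $\Box_i^c(\phi,\psi)$. This formula is true at $s$ in a ternary model iff $t\Vdash\phi$ or $u\Vdash\psi$ whenever $sR_i^ctu$. Its dual is $\Dia_i^c(\phi,\psi)=\neg\Box_i^c(\neg\phi,\neg\psi)$. We regard \MLKvr\ as a sublanguage by reading $\Box_i^c\phi$ as $\Box_i^c(\phi,\phi)$.

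The normal system \Sbin\ has all tautologies, \ax{DISTK}, and
\[
\begin{array}{ll}
\ax{DISTKv}^b&\Box_i^c(p\to q,r)\to(\Box_i^c(p,r)\to\Box_i^c(q,r))\\
\ax{SYM}&\Box_i^c(p,q)\to\Box_i^c(q,p)\\
\ax{INCL}&\Dia_i^c(p,q)\to\Dia_ip\\
\ax{ATEUC}&\Dia_i^c(p,q)\land\Dia_ir\to\Dia_i^c(p,r)\lor\Dia_i^c(q,r)
\end{array}
\]
The rules are as before, except that necessitation for $\Box_i^c$ now infers $\Box_i^c(\phi,\psi)$ from $\phi$. The system is sound on ternary models, the last three axioms being valid by the conditions of the same names.

For fixed $\psi$, the operator $\Box_i^c(\cdot,\psi)$ is a normal box. Hence the binary diamond is provably monotone and distributes over disjunction in its first argument, and by \ax{SYM} also in its second. Identifying $p$ and $q$ in \ax{ATEUC} gives
\begin{equation}\label{eq:diag}
\Dia_i^c(\phi,\phi)\land\Dia_i\psi\to\Dia_i^c(\phi,\psi).
\end{equation}

The next lemma replaces the three-case reduction formula of \cite[Section 4]{GW} by a single conjunction.

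\begin{lemma}\label{lem:red}
\Sbin\ proves\/ $\Dia_i^c(\phi,\psi)\leftrightarrow\Dia_i\phi\land\Dia_i\psi\land\Dia_i^c(\phi\lor\psi)$.
\end{lemma}

\begin{proof}
From left to right, use \ax{INCL}, \ax{SYM} and monotonicity. Conversely, by distribution and \ax{SYM}, the formula $\Dia_i^c(\phi\lor\psi,\phi\lor\psi)$ implies
\[
\Dia_i^c(\phi,\phi)\lor\Dia_i^c(\phi,\psi)\lor\Dia_i^c(\psi,\psi).
\]
Given $\Dia_i\phi\land\Dia_i\psi$, each disjunct implies $\Dia_i^c(\phi,\psi)$ by \eqref{eq:diag} and \ax{SYM}.
\end{proof}

We also need the following derivations, which are those of \cite[Section 4]{GW}.

\begin{proposition}\label{prop:incl}
Every theorem of \Sr\ is a theorem of \Sbin.
\end{proposition}

\begin{proof}
The rules carry over, so only two axioms need checking. By \ax{INCL}, $\Box_i(p\to q)$ implies $\Box_i^c(p\to q,\theta)$ for every $\theta$, and hence $\Box_i^c(p,\theta)\to\Box_i^c(q,\theta)$. Under this hypothesis we pass from $\Box_i^c(p,p)$ to $\Box_i^c(q,p)$, by \ax{SYM} to $\Box_i^c(p,q)$, and then to $\Box_i^c(q,q)$. This proves $\ax{DISTKv}^r$. By \eqref{eq:diag}, the antecedent of $\ax{Kv}^r\lor$ implies $\Dia_i^c(p\lor q,p\land q)$. Distribution and monotonicity give $\Dia_i^c(p,p)\lor\Dia_i^c(q,q)$.
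\end{proof}

\begin{theorem}[Gu and Wang]\label{thm:bin}
Over ternary models, \MLKvb\ and \MLKvr\ are equally expressive, and \Sbin\ is sound and strongly complete.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:red} and \ax{RE} from the inside out, we find for each \MLKvb\ formula $\phi$ an \MLKvr\ formula $\phi^*$ such that \Sbin\ proves $\phi\leftrightarrow\phi^*$. By soundness, $\phi$ and $\phi^*$ are equivalent over ternary models. Completeness now transfers by the usual reduction argument.\footnote{A comment in the arXiv source of \cite{GW} also suggests this route. The proof in the text of that paper builds another canonical model.} If $\Sigma\Vdash\phi$, then $\Sigma^*\Vdash\phi^*$, so $\Sigma^*\vdash\phi^*$ by Theorem~\ref{thm:main}. Proposition~\ref{prop:incl} and the provable equivalences yield a derivation of $\phi$ from $\Sigma$ in \Sbin.
\end{proof}

\section{Application to S5 models}\label{sec:s5}

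Let $\vdash_{\mathrm{S5}}$ be derivability in the extension of \Sr\ by
\[
\Box_ip\to p,\qquad\Box_ip\to\Box_i\Box_ip,\qquad\neg\Box_ip\to\Box_i\neg\Box_ip,
\]
and by the axiom $\ax{Kv}^r4$: $\Kv_i(p,c)\to\Box_i\Kv_i(p,c)$. This is the system of \cite{WF14} in the present notation.

An FO model is an \emph{S5 model} if each $\to_i$ is an equivalence relation. For a ternary model we require in addition that $sR_i^ctu\iff s'R_i^ctu$ whenever $s\to_is'$. Write $\vDash_{\mathrm{S5}}$ and $\Vdash_{\mathrm{S5}}$ for consequence over these two classes.

The relation \eqref{eq:arrow} need not be reflexive, since different agents may prescribe different values for the same $y$. However, (P2) only asks which successors have equal values. We may therefore permute the prescribed values, and symmetric difference $\sd$ supplies suitable permutations. The device is the familiar one of lifting a graph along group labels \cite{Gross}.

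\begin{theorem}\label{thm:s5}
For every set $\Sigma\cup\{\phi\}$ of \MLKvr\ formulas,
\[
\Sigma\vdash_{\mathrm{S5}}\phi\iff\Sigma\Vdash_{\mathrm{S5}}\phi\iff\Sigma\vDash_{\mathrm{S5}}\phi .
\]
\end{theorem}

\begin{proof}
The new axioms are valid on ternary S5 models, and the ternary model induced by an FO S5 model is S5. So both left-to-right implications follow as in Proposition~\ref{prop:easy}.

For the remaining implication, form $X$ from the maximal consistent sets of the extended system. Fact~\ref{fact}, Proposition~\ref{prop:eq} and Lemma~\ref{lem:ex} keep their proofs. As usual, the S5 axioms make each $\To_i$ an equivalence relation. If $x\To_iy$, then $x$ and $y$ have the same $i$-successors. By $\ax{Kv}^r4$ and symmetry, they also contain the same formulas $\Kv_i(\psi,c)$. Hence $[y]_{x,i,c}=[y]_{y,i,c}$.

Put $v_i^c(y)=[y]_{y,i,c}$, and in Definition~\ref{def:can} replace \eqref{eq:arrow} by
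\[
(x,f)\to_i(y,g)\iff x\To_iy\ \text{ and }\ f(c)\sd v_i^c(x)=g(c)\sd v_i^c(y)\text{ for all }c\in\C .
\]
This is an intersection of equivalence relations, so the model is S5. Given $(x,f)$ and an $i$-successor $y$ of $x$, the equations have exactly one solution $g$:
\[
g(c)=a_c\sd[y]_{x,i,c},\qquad\text{where }a_c=f(c)\sd v_i^c(x).
\]
This gives (P1). Since $a_c$ does not depend on $y$ and the map $d\mapsto a_c\sd d$ is injective, it also gives (P2). The proof of Lemma~\ref{lem:truth} used nothing else about $\to_i$. So every consistent set is satisfied in this FO S5 model.
\end{proof}

\section{Discussion}\label{sec:disc}

The Existence Lemma mirrors a simple fact about values: if $c$ is not constant on the accessible $\phi$-worlds, then \emph{every} such world disagrees with another one. This is why the first witness needs no preparation. In the completeness argument, each principle for $\Kv_i$ has one job. Principle \eqref{A3} closes $J(y)$ under disjunction, \eqref{A1} covers the empty disjunction, and \eqref{A2} prevents any of these disjunctions from holding at all the $\phi$-successors.

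Two features of the earlier constructions are not reproduced here. Corollary~\ref{cor} finds an equivalent FO model through the theory of a ternary model, whereas the unravelling in \cite{GW} transforms the model itself. Also, our canonical domain is uncountable, whereas that of \cite{Ding} is $\mathbb N$. Neither feature is part of the statement of the main theorem.

\end{document}
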